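# The Onset of the Energy Barrier in Narrow Neural Networks with Quadratic Activation Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A student network with $r$ quadratic neurons is trained on $N$ Gaussian inputs in $\mathbb R^d$, labeled by a wider teacher. Gamarnik, Kızıldağ and Zadik showed that for a full-rank teacher and large $N$, an energy barrier keeps the empirical risk of every rank-deficient student away from zero. We ask at which sample size the barrier for width $r$ appears, and what the landscape looks like before it does. We answer both questions when $r$ exceeds a constant and the teacher is effectively much wider than the student.

First, we show that the barrier appears at the parameter count $N_r^*=rd-\binom r2$, and we find the order of its height. Next, we show that if $N\le(1-\epsilon)N_r^*$, then with high probability every second-order stationary point has zero empirical risk. Gradient descent therefore interpolates the data from almost every initialization.

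Finally, we deduce that the least width of an interpolating student is asymptotically $d-\sqrt{d^2-2N}$. For $d\ll N\ll d^2$ this is $N/d$, while the Barvinok–Pataki bound and the associated landscape results give $\sqrt{2N}$.

## 1 Introduction

A smooth model cannot be expected to interpolate more samples than it has parameters. The converse is harder, because real polynomial equations may have no solution even when the unknowns outnumber them. If solutions exist, local search may still fail to reach them. We show that for shallow quadratic networks learning from a wide teacher, neither obstruction occurs, up to a vanishing fraction of the parameter count.

### 1.1 Model, Contributions, and Comparison with the Prior Work

**Model.** We use the model of [GKZ19] with Gaussian data. A network with weight matrix $W$ computes $f(W;X)=\|WX\|_2^2$. The inputs $X_1,\dots,X_N$ are i.i.d. $\mathcal N(0,I_d)$, and the labels are $Y_i=f(W^*;X_i)$ for a fixed nonzero $W^*\in\mathbb R^{m\times d}$. The student has weights $W\in\mathbb R^{r\times d}$, with $r\le d$. Its empirical risk and its *energy barrier* are
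$$
\widehat{\mathcal L}(W)=\frac1N\sum_{i\le N}\big(f(W;X_i)-Y_i\big)^2,\qquad 
\widehat{\mathcal B}_r=\min_{W\in\mathbb R^{r\times d}}\widehat{\mathcal L}(W).
$$
The minimum is attained, since the risk is a coercive function of the restriction of $W$ to the span of the data. The barrier studied in [GKZ19] is $\widehat{\mathcal B}_{d-1}$.

The matrices $W^TW$ form a set of dimension
$$N_r^*=rd-\binom r2 .$$
With $A^*=(W^*)^TW^*$, we define the *effective width* of the teacher by
$$
m_*=\frac{(\operatorname{tr}A^*)^2}{\|A^*-(\operatorname{tr}A^*/d)I_d\|_F^2}\in(0,\infty].
$$
It is at least the stable rank $\|W^*\|_F^2/\|W^*\|^2$. For a teacher with i.i.d. weights it is at least of order $m$.

**Contributions.** Theorem 2.1 shows that $\widehat{\mathcal B}_r>0$ once $N>N_r^*$. For a wide teacher, the barrier already has order $\|W^*\|_F^4/r$ at $N=(1+\epsilon)N_r^*$.

Our main result is Theorem 2.2. For $N\le(1-\epsilon)N_r^*$, the barrier is zero and every stationary point of positive risk has a direction of negative curvature. The theorem covers all widths from a large constant up to $d$, provided $m_*\ge C\max\{r,\log^4d\}$.

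As consequences, we obtain the convergence of gradient descent, the least interpolating width, and the least rank of an ellipsoid fit to random points.

**Comparison with [GKZ19], [SJL19] and [DL18].** Gamarnik, Kızıldağ and Zadik [GKZ19] bound $\widehat{\mathcal B}_{d-1}$ from below when $N$ is a large polynomial in $d$. They prove that gradient descent converges when initialized below this barrier, and they identify $N_d^*=d(d+1)/2$ as the sample size at which all interpolators generalize. A student of width $r<d$ is never below their barrier.

Soltanolkotabi, Javanmard and Lee [SJL19] exclude spurious minima for students of width at least $d$. Du and Lee [DL18] also treat widths with $r(r+1)/2>N$, for a regularized and randomly perturbed objective. This is the width at which Barvinok [Bar95] and Pataki [Pat98] guarantee that an interpolator exists. The same width governs the Burer–Monteiro method [BVB16], where it is essentially necessary for general semidefinite programs [WW20].

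The width $\sqrt{2N}$ requires no assumption on the teacher. Under our assumptions it is replaced by the asymptotically optimal one:

| Samples $N$ | Width $\sqrt{2N}$ | This paper |
|---|---|---|
| $Kd$, with $K$ a large constant | $\sqrt{2Kd}$ | about $K$ |
| $d^{3/2}$ | $\sqrt2\,d^{3/4}$ | $(1+o(1))\,d^{1/2}$ |
| $d^2/4$ | about $0.707d$ | about $0.293d$ |

**Further relevant prior work.** Landscape results for low-rank recovery, such as [McR26], concern samples numerous enough to estimate a low-rank target. Here the student cannot in general represent the target. Interpolation thresholds for quadratic networks of extensive width are computed in [ETZK25] for overparametrized students, and in [MBB26] by non-rigorous dynamical methods for a Gaussian surrogate model. For other activations, [MZ20, MT23] construct interpolators within polylogarithmic or constant factors of the parameter count. Ellipsoid fitting without a rank constraint has threshold $d^2/4$ [MW26, CPTX26, KS26].

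The closest work in method is that of Montanari and Subag [MS24]. They solve almost as many real equations as unknowns by finding negative curvature uniformly over the parameter space, and we follow this strategy. Their equations are homogeneous with independent Gaussian coefficients. Each of ours has about $rd$ unknowns but only $d$ random inputs, and the student weights may be arbitrarily ill conditioned. We also use the separation of vectors into sparse and spread parts from the invertibility theory of random matrices [RV08].

**Paper organization.** Section 2 states the results. Section 3 collects the auxiliary estimates, and Section 4 contains all proofs.

**Notation.** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The matrix $\mathbf X$ has rows $X_i^T$. For symmetric $M$ and $\nu\in\mathbb R^N$, put
$$
\mathcal A(M)=(X_i^TMX_i)_{i\le N},\qquad Z(\nu)=\sum_i\nu_iX_iX_i^T,\qquad \kappa(\nu)=\|Z(\nu)\|_*/d .
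$$
We write $t_k(\nu)$ for the Euclidean norm of $\nu$ after its $k$ largest coordinates in modulus are deleted. A set used as a subscript denotes restriction.

Throughout, $\epsilon\in(0,1/2)$ is fixed. Positive constants $c,C$ depend only on $\epsilon$ and may change between lines. The constant $r_0=r_0(\epsilon)$ is chosen last and is sufficiently large. "With high probability" (w.h.p.) means with probability at least $1-C/d$.

## 2 Main Results

### 2.1 Optimization Landscape

#### Existence of an Energy Barrier

**Theorem 2.1.**

(a) *If $\operatorname{rank}W^*>r$ and $N>N_r^*$, then $\widehat{\mathcal B}_r>0$ almost surely.*

(b) *If $r_0\le r\le(1-\epsilon)d$, $m_*\ge Cr$ and $N\ge(1+\epsilon)N_r^*$, then w.h.p.*
$$c\,\|W^*\|_F^4/r\le\widehat{\mathcal B}_r\le C\,\|W^*\|_F^4/r .$$

The proof is in Section 4.2.

#### Global Optimality of Second-Order Stationary Points

A point is *second-order stationary* if the gradient vanishes there and the Hessian is positive semidefinite. Every local minimum is such a point.

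**Theorem 2.2.** *Let $r_0\le r\le d$, $m_*\ge C\max\{r,\log^4d\}$ and $N\le(1-\epsilon)N_r^*$. Then w.h.p. every second-order stationary point $W\in\mathbb R^{r\times d}$ of $\widehat{\mathcal L}$ satisfies $\widehat{\mathcal L}(W)=0$. In particular, $\widehat{\mathcal B}_r=0$.*

The objective is neither regularized nor perturbed. The teacher enters the proof only through its labels, and we prove the following more general statement.

**Theorem 2.3.** *There is $\delta=\delta(\epsilon)>0$ with the following property. Let $r_0\le r\le d$ and $N\le(1-\epsilon)N_r^*$. Let $Y_i=y(X_i)$ for a fixed Borel function $y$, and put $E_i=Y_i-\|X_i\|_2^2/d$. Then w.h.p. the conditions*
$$\|E\|_2\le\delta\sqrt d,\qquad \|E\|_\infty\le\delta/\log r \tag{1}$$
*imply that every second-order stationary point of $\widehat{\mathcal L}$ has zero risk.*

Both theorems are proved in Section 4.3.

Some smallness in (1) is necessary. With $y\equiv1$ and $N=0.3d^2$ we have $\|E\|_2^2\approx0.6d$, yet no student of any width interpolates [MW26]. We do not know whether Theorem 2.2 holds for teachers with $m_*$ comparable to $r$, or for small fixed $r\ge2$.

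#### Convergence of Gradient Descent

**Corollary 2.4.** *In the setting of Theorem 2.2, let $N\ge d$. Then w.h.p. the following holds. For every $R>0$ and every sufficiently small constant step size, gradient descent converges to a point of zero risk from Lebesgue-almost every $W_0$ with $\widehat{\mathcal L}(W_0)<R$.*

The admissible step size depends on $R$ and on the data, and we claim no rate of convergence. This result and the next two are proved in Section 4.4.

### 2.2 Randomly Generated Planted Weights

**Proposition 2.5.** *Suppose $W^*$ has i.i.d. centered entries with unit variance and fourth moment $\mu_4<\infty$. Then $m_*\ge m/12$ with probability $1-O_{\mu_4}(1/d)$.*

Our theorems therefore apply to such a teacher, drawn independently of the data, once $m\ge C\max\{r,\log^4d\}$. This includes the regime $m>Cd^2$ of [GKZ19].

### 2.3 Critical Width of the Student

For $N\le d(d+1)/2$, let
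$$r_N=\min\{r:N_r^*\ge N\}=\Big\lceil d+\tfrac12-\sqrt{(d+\tfrac12)^2-2N}\,\Big\rceil .$$

**Corollary 2.6.** *Let $d\to\infty$, with $N/d\to\infty$ and $N\le d(d+1)/2$. The following hold in probability.*

(a) *If $\operatorname{rank}W^*=d$ and $m_*/\max\{N/d,\log^4d\}\to\infty$, then the least width of an interpolating student is $(1+o(1))r_N$.*

(b) *If $N=o(d^2)$, then the least rank of a matrix $A\succeq0$ with $X_i^TAX_i=1$ for all $i$ is $(1+o(1))N/d$.*

## 3 Auxiliary Results

In this section $r_0\le r\le d$, and
$$q_*=\frac{d\log r}{r},\qquad s=\Big\lfloor\frac{d}{100\log r}\Big\rfloor .$$

### 3.1 A Trace Inequality at Second-Order Stationary Points

Let $\rho_i=f(W;X_i)-Y_i$ and $Z=Z(\rho)$. Then
$$
N\widehat{\mathcal L}(W+tV)=\|\rho\|_2^2+4t\langle WZ,V\rangle+t^2\Big(2\operatorname{tr}(VZV^T)+4\sum_i\langle WX_i,VX_i\rangle^2\Big)+O(t^3).
$$
Let $\mathcal K_W=\{V:\langle WX_i,VX_i\rangle=0\text{ for all }i\}$. At a second-order stationary point, the matrix $H=Z$ satisfies
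$$WH=0,\qquad \operatorname{tr}(VHV^T)\ge0\quad\text{for all }V\in\mathcal K_W. \tag{2}$$
If $\operatorname{rank}W<r$, then (2) forces $H\succeq0$: take $V=av^T$, where $a\neq0$ and $a^TW=0$. Our key estimate is a substitute for this conclusion that holds at every rank.

**Proposition 3.1.** *Let $N\le(1-\epsilon)N_r^*$. Then w.h.p., for every $W\in\mathbb R^{r\times d}$ and every symmetric $H$ satisfying (2),*
$$\operatorname{tr}H\ge c\|H\|_*-C\sqrt{q_*}\,\|H\|_F .$$

To see how it is used, take $A^*=I_d/d$. Stationarity then gives $\operatorname{tr}Z=-d\|\rho\|_2^2\le0$. So a nonzero $Z$ must have effective rank $\|Z\|_*^2/\|Z\|_F^2=O(q_*)$. The next result helps to exclude this possibility.

**Proposition 3.2.** *Let $N\le(1-\epsilon)N_r^*$. Then w.h.p. every $\nu\in\mathbb R^N$ can be written as $a+b$ with*
$$\|a\|_1\le C\kappa(\nu)\log r,\qquad \|b\|_2\le C\kappa(\nu)/\sqrt d .$$

### 3.2 Useful Lemmas and Results from Random Matrix Theory

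Besides Gaussian concentration, we use the following known facts.

- **Quadratic forms.** For symmetric $M$ and standard Gaussian $X$, the $L^1$, $L^2$ and sub-exponential ($\psi_1$) norms of $X^TMX$ are all comparable to $\|M\|_\circ:=\|M\|_F+|\operatorname{tr}M|$.
- **Mirsky's inequality.** The ordered vector of singular values is a 1-Lipschitz function of the matrix in Frobenius norm.
- **Covering numbers.** Let $\zeta\in(0,1)$. The $d\times d$ matrices of rank at most $q$ in the Frobenius unit ball have a $\zeta$-net of size $(C/\zeta)^{Cdq}$ [CP11, Lemma 3.1]. The rank-$r$ orthogonal projectors have a spectral-norm $\zeta$-net of size $(C/\zeta)^{r(d-r)}$ [Sza98].
- **Independent rows** [ALPT11, Theorem 1 and Remark 2]. Let $a_1,\dots,a_N\in\mathbb R^n$ be independent, with $N\le n$. Suppose $\|a_i\|_2\le K\sqrt n$ and $\|\langle a_i,v\rangle\|_{\psi_1}\le K$ for all unit $v$, where $K\ge1$. Then the matrix with these rows has norm at most $CK\sqrt n$ with probability at least $1-2e^{-c\sqrt n}$.

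**Lemma 3.3.** *The following hold w.h.p.*

(a) *$\|\mathbf X\|\le\sqrt N+2\sqrt d$. If $N\ge d$, then also $\sigma_{\min}(\mathbf X)\ge\sqrt N-2\sqrt d$, and every symmetric $M$ satisfies*
$$\big|\,\|\mathcal A(M)\|_1-N\,\mathbb E|X^TMX|\,\big|\le C\sqrt{Nd}\,\|M\|_* . \tag{3}$$

(b) *Suppose $N\le rd$. Then $0.9d\le\|X_i\|_2^2\le1.1d$ for all $i$. Every submatrix formed by at most $s$ rows of $\mathbf X$ has singular values in $[\sqrt d/2,2\sqrt d]$. Moreover, $\|\mathcal A(M)\|_2\le Cd\|M\|_F$ for all traceless symmetric $M$, and*
$$\|Z(\nu)\|_F\le Cd\|\nu\|_2+\sqrt d\,\kappa(\nu)\quad\text{for all }\nu. \tag{4}$$

We next define a normalized Jacobian. Let $\Omega_0=\{(j,l):1\le j\le r,\ j<l\le d\}$, a set of size $N_r^*-r$. For $x\in\mathbb R^d$, let $\bar u$ be the projection of $(x_1,\dots,x_r)$ onto the ball of radius $2\sqrt r$. Let $\bar x$ be the projection of $x$ onto the ball of radius $2\sqrt d$. Put
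$$\phi(x)=(rd)^{-1/2}(\bar u_j\bar x_l)_{(j,l)\in\Omega_0}.$$
This is a positive multiple of $(x_jx_l)_{(j,l)\in\Omega_0}$. For $Q\in O(d)$, let $J(Q)$ be the matrix with rows $\phi(Q^TX_i)$. Let $\mathcal I$ be the set of $i$ for which both projections act trivially at $x=X_i$.

**Lemma 3.4.** *Let $\Omega\subseteq\Omega_0$ have size $n\ge rd/4$, and let $N\le(1-\epsilon/2)n$. Let $\|\cdot\|_\sharp$ be a norm on $\mathbb R^\Omega$ whose unit ball is covered by $e^{C_0n}$ Euclidean unit balls, where $C_0$ is an absolute constant. There are $\xi>0$ and $L\in\mathbb N$, depending only on $\epsilon$ and $C_0$, such that w.h.p. $\|J(I_d)\|\le C$ and*
$$\|Z(\nu)_\Omega\|_\sharp\ge\xi\sqrt n\;t_{Ld}(\nu)$$
*for every $\nu$ supported on $\mathcal I$ with $t_{Ld}(\nu)\ge\|\nu\|_2/r$.*

Finally, put $\eta=\epsilon/16$, $p=\lceil\eta r\rceil$ and $k=\max\{r,d-\lceil\eta d\rceil\}$. For $a=1,2$, let
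$$\Omega_a=\{(j,l)\in\Omega_0:j>ap,\ l\le k\},$$
and let $J_a(Q)$ consist of the corresponding columns of $J(Q)$. Since $N_r^*\ge rd/2$,
$$|\Omega_2|\ge N_r^*-4\eta rd\ge(1-\epsilon/2)N_r^* . \tag{5}$$

**Lemma 3.5.** *Let $N\le(1-\epsilon)N_r^*$. There is $K=K(\epsilon)\ge1$ such that w.h.p. the following hold for all $Q\in O(d)$.*

(a) *At most $Kd\log r$ singular values of $J(Q)$ exceed $K$. At most $Kd\log r$ of the $N$ singular values of $J_2(Q)$ are below $1/K$.*

(b) *Suppose $k>r$, and let $\pi_{jl}$ be the diagonal entries of the orthogonal projector onto $\ker J_1(Q)$. For all $w_j\in[0,1]$ and all $g_{r+1},\dots,g_k\in[-1,1]$ with average $\bar g$,*
$$\Big|\sum_{p<j\le r<l\le k}w_j(g_l-\bar g)\pi_{jl}\Big|\le d\,r^{3/4}.$$

## 4 Proofs

### 4.1 Proofs of Auxiliary Results

#### Proof of Lemma 3.3

For $a\ge b$, an $a\times b$ standard Gaussian matrix has all singular values within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ [Ver10, Corollary 5.35]. This gives the bounds on $\mathbf X$ and on $\|X_i\|_2$. With $t=\sqrt d/3$ it also gives the bound on submatrices, of which there are at most $(erd/s)^s\le r^{2s}\le e^{d/50}$.

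For (3), take the supremum of the left side over $\|M\|_*\le1$. By symmetrization and contraction [LT91, Theorem 4.12], its $L^d$ norm is at most four times that of $\|\sum_i\chi_iX_iX_i^T\|$, where the $\chi_i$ are independent random signs. Bernstein's inequality on a $1/4$-net of the sphere bounds the latter by $C\sqrt{Nd}$. Markov's inequality now gives (3) with probability $1-e^{-d}$.

For the bound on $\mathcal A(M)$, apply [ALPT11] in dimension $d^2$ to the vectors
$$\big(X_iX_i^T-\|X_i\|_2^2I_d/d\big)\mathbf 1\{\|X_i\|_2^2\le1.1d\}.$$
By duality, the traceless part of $Z(\nu)$ has Frobenius norm at most $Cd\|\nu\|_2$. The remaining part has norm $|\operatorname{tr}Z(\nu)|/\sqrt d\le\sqrt d\,\kappa(\nu)$. ∎

#### Proof of Lemma 3.4

The bound $\|J(I_d)\|\le C$ follows from [ALPT11], applied in dimension $rd$ to $\sqrt{rd}\,\phi(X_i)$. We work on this event. In this proof $\xi\le1/4$, and $C$ does not depend on $\xi$ or $L$.

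*Discretization.* Suppose $\nu$ violates the conclusion. Then it has more than $Ld$ nonzero coordinates. Put $\tau=(Ld)^{-1/2}$ and rescale $\nu$ so that $\sum_i\min\{\nu_i^2,\tau^2\}=1$. At most $Ld$ coordinates exceed $\tau$ in modulus. Hence $t_{Ld}(\nu)\le1$ and $\|\nu\|_2\le r$.

Round each coordinate toward zero to a multiple of $\xi/\sqrt N$, obtaining $\nu'$. The difference $\nu-\nu'$ is supported on $\mathcal I$ and has norm at most $\xi$, so $\|Z(\nu-\nu')_\Omega\|_2\le C\xi\sqrt n$. Thus $Z(\nu')_\Omega$ lies in one of $e^{C_0n}$ deterministic Euclidean balls of radius $C\xi\sqrt n$.

Count separately the small coordinates, the positions of the large ones, and their values. For $r\ge r_0$, the number of possible $\nu'$ is at most
$$(C/\xi)^N(Cr/\xi)^{3Ld}\le e^n(C/\xi)^N .$$

*A good event for fixed $\nu'$.* Let $b_i=\min\{|\nu_i'|,\tau\}$, so that $1/2\le\|b\|_2\le1$. Put $\Sigma=\|b\|_2^{-2}\sum_ib_i^2X_iX_i^T$ and $\theta=\epsilon/16$. By Mirsky's inequality, $\|\Sigma^{1/2}-I_d\|_F$ is a $2\tau$-Lipschitz function of $\mathbf X$. Its mean is at most
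$$\big(\mathbb E\|\Sigma-I_d\|_F^2\big)^{1/2}\le\sqrt{8d/L}.$$
Take $L\ge128/\theta$. Then, except with probability $\exp(-\theta Ld^2/128)$, at most $\theta d$ eigenvalues of $\Sigma$ are below $1/4$. Call this event $\mathcal G$.

*Small balls.* Let $g_j\in\mathbb R^{n_j}$ list the entries $Z(\nu')_{jl}$ with $(j,l)\in\Omega$. Given columns $j+1,\dots,d$ of $\mathbf X$, the vector $g_j$ is Gaussian. Its covariance $\Sigma_j$ is a principal submatrix of $\sum_i(\nu_i')^2X_iX_i^T\succeq\Sigma/4$.

Let $\mathcal G_j$ be the event that at most $\theta d$ eigenvalues of $\Sigma_j$ are below $1/16$. It is determined by those columns, and it contains $\mathcal G$ by interlacing. On $\mathcal G_j$, for any fixed $z_j$,
$$
\mathbb E\big[e^{-\|g_j-z_j\|_2^2/(2\xi^2)}\,\big|\,\text{columns }j+1,\dots,d\big]\le\det(I+\Sigma_j/\xi^2)^{-1/2}\le(4\xi)^{n_j-\theta d}.
$$
Integrate out columns $1,\dots,r$ in turn, and use $\theta rd\le\epsilon n/4$. By Markov's inequality, the probability that $\mathcal G$ holds and $Z(\nu')_\Omega$ lies in a given ball of radius $C\xi\sqrt n$ is at most $C^n\xi^{(1-\epsilon/4)n}$.

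A union bound gives total failure probability at most
$$C^n\xi^{\epsilon n/4}+(C/\xi)^n\exp(-\theta Ld^2/128).$$
Choose $\xi$ small and then $L$ large. Since $n\le d^2$, both terms are at most $e^{-n}$. ∎

#### Proof of Lemma 3.5

*Uniform concentration.* Let $F$ be a real function of matrices that is 1-Lipschitz in Frobenius norm. We claim that on the event $\|\mathbf X\|\le2\sqrt{rd}$, outside a set of probability $e^{-rd}$,
$$\sup_{Q\in O(d)}\big|F(J(Q))-\mathbb EF(J(I_d))\big|\le C\sqrt{d\log r}. \tag{6}$$

Write $x=(u,z)\in\mathbb R^r\times\mathbb R^{d-r}$. Projections onto balls are contractions, so
$$\|\phi(x)-\phi(x')\|_2\le\frac{4\|u-u'\|_2}{\sqrt r}+\frac{2\|z-z'\|_2}{\sqrt d}. \tag{7}$$
Split $Q=[Q_1,Q_2]$ in the same way. Write $F(J(Q))=\Phi(\mathbf XQ_1,\mathbf XQ_2)$, and let $\psi$ be the Gaussian average of $\Phi$ over its second argument. The two arguments are independent standard Gaussian matrices. For fixed $Q$, (7) gives
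$$
\mathbb P\big(|\psi(\mathbf XQ_1)-\mathbb E\Phi|>t\big)\le2e^{-rt^2/32},\qquad
\mathbb P\big(|F(J(Q))-\psi(\mathbf XQ_1)|>t\big)\le2e^{-dt^2/8}.
$$
Take spectral-norm nets of mesh $r^{-1/2}$ for $Q_1$ and for $Q$. Their sizes are at most $(3\sqrt r)^{rd}$ and $(3\sqrt r)^{d^2}$. Apply the first inequality on the first net and the second inequality on the second, with $t=C\sqrt{d\log r}$. By (7), moving to a nearest net point changes either difference by at most $C\|\mathbf X\|r^{-1/2}\le C\sqrt d$. This proves (6).

*Part (a).* By (5), Lemma 3.4 applies to $\Omega_2$ with the Euclidean norm. Also $\mathbb E|\mathcal I^c|\le2Ne^{-cr}\le d/10$. So with probability at least $1/2$, the conclusions of that lemma hold and $|\mathcal I^c|\le d$.

Every subspace of $\mathbb R^N$ of dimension $4Ld$ contains a nonzero $\nu$ with at least $4Ld$ coordinates of maximal modulus. Indeed, one can take an extreme point of its intersection with the cube. Such a vector has $t_{Ld}(\nu)^2\ge\frac34\|\nu\|_2^2$. If it is supported on $\mathcal I$, then $\|J_2(I_d)^T\nu\|_2>\xi\|\nu\|_2/4$. Consequently, at most $(4L+1)d$ singular values of $J_2(I_d)$ are below $\xi/4$.

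Let $F$ be the Frobenius distance to the set of matrices that have this property and have norm at most $C$. Then $F(J(I_d))$ has median zero, so by (7) its mean is at most $1$. By (6), every $J(Q)$ is within $C\sqrt{d\log r}$ of that set. Mirsky's inequality gives (a).

*Part (b).* Let $\Pi$ be the projector onto $\ker J_1$. Put $\lambda=r^{-1/3}$ and $R=\lambda(\lambda I+J_1^TJ_1)^{-1}$. Then $R\succeq\Pi$. Since $J_1J_1^T\succeq J_2J_2^T$, part (a) gives
$$\operatorname{tr}(R-\Pi)\le Kd\log r+K^2\lambda N\le Cd\,r^{2/3}. \tag{8}$$

Let $D$ be the diagonal matrix indexed by $\Omega_1$, with entries $w_j(g_l-\bar g)$ for $l>r$ and zero otherwise. The coordinates $r+1,\dots,k$ of the data are exchangeable, so $\mathbb E\operatorname{tr}(RD)=0$.

Differentiating $R$, and using $\|R\|\le1$ and $\|J_1R\|\le\sqrt\lambda/2$, shows that $J_1\mapsto R$ is $\lambda^{-1/2}$-Lipschitz in Frobenius norm. Since $\|D\|_F\le2\sqrt{rd}$, (6) gives
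$$\sup_Q|\operatorname{tr}(RD)|\le Cd\,r^{2/3}\sqrt{\log r}.$$
The trace is bilinear in $(w,g)$. A union bound over the at most $2^d$ vertices therefore makes this estimate uniform in $(w,g)$. Together with (8), it proves (b). ∎

#### Proof of Proposition 3.1

We work on the event of Lemma 3.5, and we may assume $\operatorname{rank}W=r$. Write $W=\sum_{j\le r}\sigma_ja_jv_j^T$ for a singular value decomposition with $0<\sigma_1\le\dots\le\sigma_r$. Put $\gamma_j=\sigma_j^{-2}$, a nonincreasing sequence.

Since $WH=0$, we can complete the $v_j$ to an orthonormal eigenbasis $Q=[v_1,\dots,v_d]$ of $H$. We order it so that the eigenvalues satisfy $h_1=\dots=h_r=0$ and $h_{r+1}\le\dots\le h_d$.

For $B\in\ker J(Q)$, the matrix $V=\sum_{(j,l)\in\Omega_0}\sigma_j^{-1}B_{jl}a_jv_l^T$ lies in $\mathcal K_W$. Thus (2) gives
$$\sum_{j,l}\gamma_jh_lB_{jl}^2\ge0\qquad\text{for all }B\in\ker J(Q). \tag{9}$$
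Put $\Delta=Kd\log r$, $K_1=K^4$ and $b=\max\{h_k,0\}$.

*Step 1: completing vectors to the kernel.* Let $F\subseteq\{1,\dots,2p\}\times\{r+1,\dots,d\}$, a set disjoint from $\Omega_2$. Impose two conditions on $B\in\mathbb R^F$:

- $B$ is orthogonal to the right singular vectors of $J$ with singular value above $K$;
- $JB$ is orthogonal to the left singular vectors of $J_2$ with singular value below $1/K$.

These are at most $2\Delta$ linear constraints. Under them, $B'=-J_2^+JB\in\mathbb R^{\Omega_2}$ satisfies
$$B+B'\in\ker J,\qquad\|B'\|_2^2\le K_1\|B\|_2^2 . \tag{10}$$

The contribution of $B'$ to (9) is at most $\gamma_{2p}bK_1\|B\|_2^2$. Take $F=\{1,\dots,j\}\times\{r+1,\dots,r+q\}$. If $jq>2\Delta$, some nonzero $B$ meets the constraints. Hence
$$\gamma_j|h_{r+q}|\le K_1\gamma_{2p}\,b\qquad\text{whenever } j\le2p,\quad jq>2\Delta,\quad h_{r+q}<0. \tag{11}$$

*Step 2: few eigenvalues are very negative.* Let $q_0=\lfloor\Delta/p\rfloor+1\le Cq_*$. Taking $j=2p$ in (11) gives
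$$h_l\ge-K_1b\qquad\text{for all }l\ge r+q_0. \tag{12}$$

*Step 3: the bulk has almost nonnegative trace.* We claim that
$$\sum_{r+q_0\le l\le k}h_l\ge-\eta bd/2. \tag{13}$$
If $b=0$, this follows from (12). Suppose $b>0$ and (13) fails. For $r<l\le k$, put $g_l=\max\{h_l/(K_1b),-1\}\in[-1,1]$, and let $\beta=\eta/(2K_1)$. The terms with $l<r+q_0$ are negative, so $\sum_lg_l\le-\beta d$.

It follows that $\bar g\le-\beta$, that $k-r\ge\beta d$, and that at least $\beta d/2$ of the $g_l$ are at most $-\beta/2$. Applying (11) with $j=p+1$ and $q=\lceil\beta d/2\rceil$ gives
$$\gamma_{2p}\ge\beta\gamma_{p+1}/2 .$$
Thus $p$ consecutive singular values of $W$ are comparable, however ill conditioned $W$ is.

Now take $F=\{p+1,\dots,2p\}\times\{r+1,\dots,k\}$. By (10), $\ker J_1$ contains a subspace of dimension at least $p\beta d-2\Delta$ on which the coordinates in $F$ carry at least a fraction $1/(1+K_1)$ of the squared norm. Hence $\sum_{(j,l)\in F}\pi_{jl}\ge c\,rd$.

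Sum (9) over an orthonormal basis of $\ker J_1$, and use $g_l\ge h_l/(K_1b)$. Lemma 3.5(b), with $w_j=\gamma_j/\gamma_{p+1}$ for $j>p$, gives
$$
0\le\sum_{p<j\le r<l\le k}w_jg_l\pi_{jl}\le d\,r^{3/4}-\frac{\beta^2}{2}\sum_{(j,l)\in F}\pi_{jl}<0 .
$$
This contradiction proves (13).

*Step 4: conclusion.* Form $H_0$ from $H$ by setting to zero the negative eigenvalues $h_l$ with $l<r+q_0$. Then $\|H-H_0\|_*\le\sqrt{q_0}\|H\|_F$.

If $b=0$, then $H_0\succeq0$ by (12). If $b>0$, put $h_+=\sum_{l>k}h_l\ge\eta bd$. By (12) and (13),
$$\operatorname{tr}H_0\ge h_+/2,\qquad\|H_0\|_*\le h_++K_1bd\le(1+K_1/\eta)h_+ .$$
In both cases $\operatorname{tr}H_0\ge c\|H_0\|_*$, and the proposition follows. ∎

#### Proof of Proposition 3.2

Adding samples only strengthens the statement, so take $N=\lfloor(1-\epsilon)N_r^*\rfloor$.

*The spread part.* We first show that $\{M:\|M\|_*\le\sqrt d\}$ is covered by $e^{Cd^2}$ Frobenius unit balls. For each power of two $q\le d$, the singular components of $M$ with index in $[q,2q)$ form a matrix of rank at most $q$ and Frobenius norm at most $\sqrt{d/q}$. Approximate this matrix to accuracy $\frac14\sqrt{q/d}$. The errors sum to less than $1$. The logarithms of the net sizes sum to at most $\sum_qCdq\log(Cd/q)\le Cd^2$.

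Now apply Lemma 3.4 with $d$ in place of $r$, with $\Omega$ the set of all pairs $j<l$, and with
$$\|z\|_\sharp=\min\{\|M\|_*/\sqrt d:M_\Omega=z\}.$$
In this application $\mathcal I$ contains every index, by Lemma 3.3(b). Writing $t=t_{Ld}(\nu)$, we obtain
$$\sqrt d\,t\le C\kappa(\nu)\qquad\text{whenever }t\ge\|\nu\|_2/d. \tag{14}$$

*The sparse part.* For a set $S$ of $s$ indices and signs $\chi\in\{\pm1\}^S$, let $M$ be the traceless part of $d\,\mathbf X_S^+\operatorname{diag}(\chi)(\mathbf X_S^+)^T$. When $\mathbf X_S$ satisfies the bounds of Lemma 3.3(b),
$$\|M\|\le8,\qquad\|M\|_F\le4\sqrt d,\qquad\chi_iX_i^TMX_i\ge d-4.4s\ge d/2\quad(i\in S).$$

Given such an $\mathbf X_S$, the variables $X_i^TMX_i$ with $i\notin S$ are independent and have $\psi_1$ norm at most $C\sqrt d$. So for a set $S'$ of $Ld$ further indices,
$$\sum_{i\in S'}|X_i^TMX_i|\le d^{7/4}$$
except with probability $2^{Ld}e^{-cd^{5/4}}$. There are at most $e^{Cd\log d}$ choices of $(S,\chi,S')$, so w.h.p. this holds for all of them.

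Given $\nu$, let $S$ index its $s$ largest coordinates in modulus, let $\chi$ be their signs, and let $S'$ index the next $Ld$. Then
$$
8d\,\kappa(\nu)\ge\langle Z(\nu),M\rangle\ge\frac d2\|\nu_S\|_1-\frac{d^{7/4}}{s}\|\nu_S\|_1-Cd^{3/2}t .
$$
Note that $d^{7/4}/s\le d/4$. Let $a$ consist of the $Ld$ largest coordinates of $\nu$, and let $b=\nu-a$. Then $\|b\|_2=t$ and
$$\|a\|_1\le(Ld/s)\|\nu_S\|_1\le C\big(\kappa(\nu)+\sqrt d\,t\big)\log r. \tag{15}$$

If $t\ge\|\nu\|_2/d$, then (14) and (15) give the result. Otherwise $t\le2\|a\|_1/d$. Combining this with (15) again gives $\sqrt d\,t\le C\kappa(\nu)$, and the result follows. ∎

### 4.2 Proof of Theorem 2.1

**Part (a).** Consider the semialgebraic set of tuples $(A,x_1,\dots,x_N)$ with $A\succeq0$, $\operatorname{rank}A\le r$ and $x_i^T(A-A^*)x_i=0$ for all $i$. Since $A\ne A^*$, its dimension is at most $N_r^*+N(d-1)<Nd$. Its projection to the data therefore has measure zero. As the minimum defining $\widehat{\mathcal B}_r$ is attained, it is almost surely positive.

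**Part (b).** By scaling, assume $\operatorname{tr}A^*=1$. For the upper bound, take $W^TW=P/r$, with $P$ a fixed projector of rank $r$. Then $\|P/r-A^*\|_\circ^2\le C/r$, and Chebyshev's inequality gives $\widehat{\mathcal L}(W)\le C/r$ w.h.p. It also shows that $E=\mathcal A(A^*-I_d/d)$ satisfies $\|E\|_2^2\le4N/m_*$ w.h.p.

For the lower bound, fix a small $\zeta>0$ and assume $m_*\ge4r/\zeta^2$. The constants below do not depend on $\zeta$. Suppose $\widehat{\mathcal L}(W)\le\zeta^2/r$, and put $M=\sqrt r(W^TW-I_d/d)$. Then $\|\mathcal A(M)\|_1\le2\zeta N$. The singular value bounds on $\mathbf X$ give $\|W\|_F\le C$, so $\|M\|_*\le C\sqrt r$. Since $N\ge rd/2$, (3) gives $\|M\|_\circ\le C$.

Let $\mathcal M$ be the deterministic set of all matrices of this form that satisfy this last bound. It contains a $\zeta$-net for $\|\cdot\|_\circ$ of size $(C/\zeta)^{N_r^*+1}$. To build it, discretize an $r$-dimensional space containing the range of $W^TW$, then the symmetric matrix $\sqrt r\,W^TW$ on that space, and then $\operatorname{tr}M$. The three exponents are $r(d-r)$, $\binom{r+1}2$ and $1$.

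Two elements of $\mathcal M$ differ by a matrix of rank at most $2r$. So by (3), a net point $M'$ near $M$ satisfies $\|\mathcal A(M')\|_1\le C\zeta N$.

Now fix $M'\in\mathcal M$, with eigenvalues $\lambda_j$. At least $\epsilon d$ of them equal $-\sqrt r/d$. At most $r$ are positive, and these sum to at least $\epsilon\sqrt r-C$. Each eigenvalue is at most $C$. Hence, after deleting any two eigenvalues, the squares of the others sum to at least $\epsilon^2/4$.

The third elementary symmetric polynomial of the $\lambda_j^2$ is therefore at least $c$. So the characteristic function of $X^TM'X$ has modulus
$$\prod_j(1+4\lambda_j^2t^2)^{-1/4}\le(1+ct^6)^{-1/4}.$$
This is integrable, so $X^TM'X$ has density at most $C$. Computing the volume of an $\ell_1$ ball gives $\mathbb P(\|\mathcal A(M')\|_1\le C\zeta N)\le(C\zeta)^N$. The union bound over the net is at most $(C\zeta^{\epsilon/2})^N$, which is at most $e^{-N}$ for small $\zeta$. ∎

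### 4.3 Proofs of Theorems 2.2 and 2.3

#### Proof of Theorem 2.3

We work on the events of Propositions 3.1 and 3.2 and Lemma 3.3, and we assume (1). In particular $3/4\le Y_i\le5/4$. Put $s'=\lfloor s/2\rfloor$. Proposition 3.2 and the inequality $t_{s'}(a)\le\|a\|_1/\sqrt{s'}$ give, for every $\nu$,
$$|\langle\nu,E\rangle|\le C\delta\,\kappa(\nu),\qquad t_{s'}(\nu)\le C\kappa(\nu)(\log r)^{3/2}/\sqrt d. \tag{16}$$

Let $W$ be second-order stationary. Write $f_i=\|WX_i\|_2^2$, $\rho_i=f_i-Y_i$ and $Z=Z(\rho)$. Since $WZ=0$, we have $\sum_i\rho_if_i=0$.

*Step 1: a basic inequality.* Let $T$ be a set of at most $s$ indices on which $\rho_i\le0$. Let $\nu$ be $\rho$ with these coordinates set to zero. We claim that
$$c\,\kappa(\nu)+\|\nu\|_2^2\le\sum_{i\in T}|\rho_i|f_i+C\sqrt{q_*+|T|}\,\|\nu\|_2. \tag{17}$$

We have $Z(\nu)=Z+M$, where $M\succeq0$ has rank at most $|T|$. Let $P$ be the projector onto $\ker W$, and put $H=PZ(\nu)P=Z+PMP$. Then $H$ satisfies (2), and $\operatorname{tr}H\le\operatorname{tr}Z(\nu)$. Both $H$ and $Z(\nu)-H$ have Frobenius norm at most $\|Z(\nu)\|_F$, and the latter has rank at most $2|T|$. Proposition 3.1 therefore gives
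$$c\|Z(\nu)\|_*\le\operatorname{tr}Z(\nu)+C\sqrt{q_*+|T|}\,\|Z(\nu)\|_F .$$
Since $\|X_i\|_2^2/d=f_i-\rho_i-E_i$,
$$\frac{\operatorname{tr}Z(\nu)}d=\sum_{i\in T}|\rho_i|f_i-\|\nu\|_2^2-\langle\nu,E\rangle .$$
Insert (4) and (16). For small $\delta$ and large $r_0$, the resulting terms $C\delta\kappa(\nu)$ and $C\sqrt{(q_*+s)/d}\,\kappa(\nu)$ can be absorbed on the left. This proves (17).

Taking $T=\varnothing$ gives
$$\|\rho\|_2^2\le Cq_*. \tag{18}$$

From now on, let $T=\{i:f_i<1/4\}$, and let $\nu$ be the corresponding vector. By (18), both $T$ and $T'=\{i:f_i>2\}$ have size at most $Cq_*$. Let $S$ consist of $T$, $T'$ and the indices of the $s'$ largest coordinates of $\nu$ in modulus. Then $|S|\le s$. Put
$$t=\|\rho_{S^c}\|_2\le t_{s'}(\nu),\qquad\Lambda^2=\sum_{i\in S}\rho_i^2f_i .$$

*Step 2: stationarity controls the large residuals.* We claim that
$$\Lambda\le C r^{3/8}(\log r)^{1/4}\,t. \tag{19}$$
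Assume $\Lambda>0$. The equation $WZ=0$ reads
$$G:=\sum_{i\in S}\rho_iWX_iX_i^T=-\sum_{i\notin S}\rho_iWX_iX_i^T .$$
By Lemma 3.3(b), $\|G\|_F\ge\sqrt d\,\Lambda/2$. The second expression for $G$ gives $\|G\|_F\le\sqrt2\,\|\mathbf X\|\,t$. This proves (19) when $N\le d\sqrt r$.

Suppose $N>d\sqrt r$. By (18), $N/2\le\sum_if_i\le2N$, so Lemma 3.3(a) gives $1/8\le\|W\|_F^2\le8$. The vector $\mathcal A(W^TW-I_d/d)=\rho+E$ has $\ell_1$ norm at most $2\sqrt{Nd}$. By (3), $\|W^TW-I_d/d\|_F\le C\sqrt{d/N}$, and hence
$$\|W\|\le C(d/N)^{1/4}.$$

Next, $|\langle G,W\rangle|\le\Lambda(\sum_{i\in S}f_i)^{1/2}\le C\Lambda\sqrt s$. Since $s/d$ is small, the component of $G$ orthogonal to $W$ has Frobenius norm at least $\sqrt d\,\Lambda/4$. Let $U$ be this component, normalized to $\|U\|_F=1$, and put $w_i=\langle WX_i,UX_i\rangle$. Then
$$\sqrt d\,\Lambda/4\le\langle G,U\rangle\le t\,\|w_{S^c}\|_2 .$$

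The symmetric part of $W^TU$ is traceless. Its Frobenius norm is at most $\|W\|$ and its nuclear norm is at most $3$. So (3) gives $\|w\|_1\le CN^{3/4}d^{1/4}\le Cd\,r^{3/4}$.

Outside $S$ we have $w_i^2\le2\|UX_i\|_2^2$. By Lemma 3.3(b), the $s$ largest of these squares sum to at most $8d$, and the others are each at most $8d/s$. Therefore
$$\|w_{S^c}\|_2^2\le8d+\sqrt{8d/s}\,\|w\|_1\le Cd\,r^{3/4}\sqrt{\log r},$$
which proves (19).

*Step 3: every sample is interpolated or annihilated.* By (16) and (19), $\Lambda+t\le r^{2/5}\kappa(\nu)/\sqrt d$. The definition of $T$ gives
$$\|\nu\|_2\le2\Lambda+t,\qquad\sum_{i\in T}|\rho_i|f_i\le\Lambda\sqrt{|T|}.$$
Substituting in (17),
$$\kappa(\nu)\le C\sqrt{q_*}\,(\Lambda+t)\le Cr^{-1/10}\sqrt{\log r}\;\kappa(\nu).$$
For $r\ge r_0$ this forces $\kappa(\nu)=0$, and then $\Lambda=t=0$. Hence
$$f_i=Y_i\quad(i\notin T),\qquad WX_i=0\quad(i\in T),\qquad Z=-\sum_{i\in T}Y_iX_iX_i^T. \tag{20}$$

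*Step 4: almost surely, $T$ is empty.* If $\operatorname{rank}W<r$, then $Z\succeq0$, and (20) gives $T=\varnothing$.

For rank $r$, fix a nonempty set $T$ and an index $j\in T$, and condition on the samples outside $T$. The set
$$\{W:\operatorname{rank}W=r,\ \|WX_i\|_2^2=Y_i\text{ for all }i\notin T\}$$
is semialgebraic. It is thus a finite union of smooth manifolds $\mathcal M_a$, none of which depends on $X_j$.

The map $(W,x)\mapsto Wx$ from $\mathcal M_a\times\mathbb R^d$ to $\mathbb R^r$ is a submersion, because $W$ has rank $r$. By the parametric transversality theorem, for almost every $X_j$, zero is a regular value of $W\mapsto WX_j$ on every $\mathcal M_a$. We discard the exceptional null sets for the finitely many pairs $(T,j)$.

Suppose now that $W\in\mathcal M_a$ satisfies (20). Since $WX_j=0$, there is a vector $V$ tangent to $\mathcal M_a$ at $W$ with $VX_j\ne0$. Tangency gives $\langle WX_i,VX_i\rangle=0$ for $i\notin T$. The same holds for $i\in T$, where $WX_i=0$. So $V\in\mathcal K_W$, but
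$$\operatorname{tr}(VZV^T)=-\sum_{i\in T}Y_i\|VX_i\|_2^2<0 .$$
This contradicts (2). Hence $T=\varnothing$ and $\widehat{\mathcal L}(W)=0$. ∎

#### Proof of Theorem 2.2

By scaling, assume $\operatorname{tr}A^*=1$. Then $E_i=X_i^T(A^*-I_d/d)X_i$ has second moment $2/m_*$ and $\psi_1$ norm at most $C/\sqrt{m_*}$. Extend the sample to size $rd$, which only increases the norms of $E$. Chebyshev's inequality and a union bound give, w.h.p.,
$$\|E\|_2^2\le4rd/m_*,\qquad\|E\|_\infty\le C\log d/\sqrt{m_*}.$$
The assumption on $m_*$ now implies (1), and Theorem 2.3 applies. A global minimizer exists and is second-order stationary, so $\widehat{\mathcal B}_r=0$. ∎

### 4.4 Proofs of the Remaining Results

#### Proof of Corollary 2.4

Almost surely $\mathbf X$ has rank $d$, so the open set $\{\widehat{\mathcal L}<R\}$ is bounded. For a small step size $h$, the gradient descent map sends this set into itself, has invertible derivative there, and decreases the risk by at least $\frac h2\|\nabla\widehat{\mathcal L}\|_F^2$.

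For an analytic objective, a bounded sequence of such iterates converges to a stationary point [AMA05]. For such a map, the initializations that converge to a stationary point with a negative Hessian eigenvalue form a null set [LPP+19]. Every other limit has zero risk by Theorem 2.2. ∎

#### Proof of Proposition 2.5

Let $w_1,\dots,w_d\in\mathbb R^m$ be the columns of $W^*$. The sum $\sum_{j\ne l}\langle w_j,w_l\rangle^2$ has mean $md(d-1)$. Its variance is $O_{\mu_4}(m^2d^3)$, since terms with disjoint indices are independent. The sum $\sum_j(\|w_j\|_2^2-m)^2$ has mean $(\mu_4-1)md$.

By the inequalities of Chebyshev and Markov, with probability $1-O_{\mu_4}(1/d)$,
$$\|A^*-mI_d\|_F^2\le3md^2,\qquad\operatorname{tr}A^*\ge md/2 .$$
The multiple of $I_d$ nearest to $A^*$ is $(\operatorname{tr}A^*/d)I_d$. Hence $m_*\ge m/12$. ∎

#### Proof of Corollary 2.6

In (a), the lower bound $r_N$ is Theorem 2.1(a). The same dimension count applies in (b), since $x^TAx-1$ is never the zero polynomial.

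For the upper bound, fix $\beta\in(0,1)$ and put $r=\lceil(1+\beta)r_N\rceil$. This is of order $N/d$, so it tends to infinity. The case $r\ge d$ occurs only in (a), where the width-$d$ student $(A^*)^{1/2}$ interpolates. If $r<d$, then
$$N_r^*-N\ge\sum_{j=r_N}^{r-1}(d-j)\ge\frac{(r-r_N)(d-r_N)}2\ge\frac{\beta^2}8N_r^* .$$
Theorem 2.2 with $\epsilon=\beta^2/8$ proves (a).

For (b), use Theorem 2.3 with $y\equiv1$. Here $\mathbb E\|E\|_2^2=2N/d=o(d)$, and w.h.p. $\|E\|_\infty\le C\sqrt{(\log d)/d}$. So (1) holds with probability tending to one. Finally, $r_N=(1+o(1))N/d$ in this range. ∎
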